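# A Necessary and Sufficient Condition for Benign Overfitting in Every Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines when minimum norm interpolation of noisy data is harmless, for an arbitrary norm and Gaussian features with an arbitrary covariance. Suppose that $n$ noisy responses are fitted exactly using $p\ge 2n$ features, and that the fit of smallest norm is selected. We associate with the norm and the covariance an effective rank $R\in[n,p]$. Under the usual condition that the signal be small in the chosen norm, the interpolator is consistent if and only if $R/n\to\infty$. Up to explicit additive terms, the share of the test error due to overfitting lies between constant multiples of $n/R$ and $1/\log(eR/n)$, and both extremes are attained. It follows that every norm with an irreducible group of symmetries absorbs noise at rate $1/\log(p/n)$, and that every norm does so for a suitable covariance. In this sense the $\ell_1$ norm is the worst norm, up to a constant. The main tool is a dimension-free logarithmic improvement of the Gaussian Poincaré inequality for gradients of convex functions.

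**Index Terms**—high dimensional regression, minimum norm interpolation, benign overfitting, effective rank, superconcentration.

## I. Introduction

A predictor that reproduces noisy training data exactly can nevertheless predict well. The basic model of this phenomenon, called benign overfitting, is linear regression with many more variables $p$ than samples $n$, in which one selects the interpolating coefficient vector of smallest norm. Norms used for this purpose include the Euclidean norm for kernel methods, the $\ell_1$ norm for sparse recovery, group norms for structured sparsity, and nuclear norms for low rank matrices and tensors. Outside the Euclidean case the interpolator has no closed form, which makes the effect of fitting the noise difficult to assess.

Existing results fall into two classes. The first treats particular norms. For the Euclidean norm, Bartlett, Long, Lugosi and Tsigler [1] characterized benign overfitting by effective ranks of the covariance. For the $\ell_1$ norm with isotropic Gaussian features, the excess risk is of order $\sigma^2/\log(p/n)$, where $\sigma^2$ is the noise variance [2], [3]. The $\ell_q$ norms are studied in [4], [5].

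The second class gives upper bounds for general norms. The bounds of Chinot, Löffler and van de Geer [6] allow adversarial noise and are of the order of the noise level. Koehler, Zhou, Sutherland and Srebro [7] give sufficient conditions for consistency in any norm. These are not necessary, since they miss the $\ell_1$ result just quoted. Kur, Abdalla, Bizeul and Yang [8] use geometric hypotheses such as uniform convexity. Barzilai and Shamir [9] allow non-Gaussian designs, for a class of norms that excludes $\ell_1$.

This leaves open the counterpart of [1] for general norms: which pairs of a norm and a covariance overfit benignly? To our knowledge it has not even been decided whether all sufficiently symmetric norms do so with isotropic features.

We answer both questions for Gaussian designs, through three results. First, we prove a variance inequality for the gradient of a smooth convex function, involving only its mean Hessian (Prop. 1). Second, we define an effective rank $R$ for any norm and covariance, bound the risk on both sides in terms of $R/n$, and deduce a necessary and sufficient condition for consistency (Props. 2 and 3). Third, we show that $R=p$ whenever the symmetries of the problem act irreducibly, and that every norm admits a covariance with $R=p$ (Props. 4 and 5). No curvature, separability or decomposability of the norm is assumed.

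Our analysis can be compared with the Gaussian comparison method [10]–[12], which expresses the risk through an associated denoising problem. We use this reduction, and do not claim it as new. It leaves a high dimensional nonlinear expectation, which has previously been evaluated one norm at a time. Proposition 1 controls this expectation for all norms at once.

Proposition 1 also resembles Talagrand's $L^1$–$L^2$ inequality [13], [14], which has been applied to normed spaces in [15]. That inequality gains a logarithm when, in some coordinate system, the partial derivatives are concentrated on small sets. A general norm need not offer such coordinates, and our inequality uses none. Its hypothesis is closer to the condition on squared influences of Benjamini, Kalai and Schramm [16], with convexity playing the role of monotonicity as in [17]. The proof builds on an operator form of weak monotonicity of quantum entropy due to Lin, Kim and Hsieh [18].

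Section II defines the interpolator and the effective rank. Section III states the results, and Section IV works out examples. All proofs are in the Appendix.

## II. Minimum norm interpolation and its effective rank

### A. Motivation and definition for the interpolator

We observe $y_i=\langle x_i,w^*\rangle+\xi_i$ for $i=1,\ldots,n$. The features $x_i\in\mathbb R^p$ have covariance $\Sigma$, and the noise has variance $\sigma^2$. Given a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$, a minimum norm interpolator is any

$$\hat w\in\arg\min\{\|w\|:\ \langle x_i,w\rangle=y_i,\ 1\le i\le n\}.\tag{1}$$

We write $|\cdot|$ for the Euclidean norm. The excess risk of $\hat w$, and its share of the test error, are

$$\mathcal E=|\Sigma^{1/2}(\hat w-w^*)|^2,\qquad \varrho=\frac{\mathcal E}{\sigma^2+\mathcal E}.\tag{2}$$

Overfitting is *benign* along a sequence of problems if $\mathcal E/\sigma^2\to0$ in probability.

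### B. The denoiser associated with a norm

In whitened coordinates the norm is $f(v)=\|\Sigma^{-1/2}v\|$, and its dual unit ball is $K=\{u:\|\Sigma^{1/2}u\|_*\le1\}$. For $\lambda\ge0$ define

$$\eta_\lambda(g)=\arg\min_v\Big\{\tfrac12|g-v|^2+\lambda f(v)\Big\}=g-\mathrm{Proj}_{\lambda K}(g).\tag{3}$$

The map $\eta_\lambda$ is odd and 1-Lipschitz. It is the gradient of the convex function $\frac12\mathrm{dist}(g,\lambda K)^2$. The optimality condition in (3) gives

$$\langle g,v\rangle\le|\eta_\lambda(g)|\,|v|+\lambda f(v)\quad\text{for all }v,\quad\text{with equality at }v=\eta_\lambda(g).\tag{4}$$

From now on $g\sim N(0,I_p)$. The mean Jacobian and the degrees of freedom of the denoiser are

$$A_\lambda=\mathbb E\,\nabla\eta_\lambda(g)=\mathbb E\,\eta_\lambda(g)g^T,\qquad \mathrm{df}(\lambda)=\operatorname{tr}A_\lambda.\tag{5}$$

The matrix $A_\lambda$ is symmetric, and $0\preceq A_\lambda\preceq I$.

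### C. The effective rank

We tune the denoiser to have as many degrees of freedom as the interpolator.

**Lemma 1.** *The function $\mathrm{df}$ is continuous and strictly decreasing from $p$ to $0$. If $8\le n<p$, the solution $\kappa$ of $\mathrm{df}(\kappa)=n$ satisfies $\kappa\le4\,\mathbb E\|\Sigma^{1/2}\Pi g\|_*$ for every orthogonal projection $\Pi$ of rank at least $p-n/4$.*

*Proof:* In the Appendix. □

The *effective rank* and the *normalized signal size* are

$$R=\frac{(\operatorname{tr}A_\kappa)^2}{\operatorname{tr}A_\kappa^2}\in[n,p],\qquad \beta=\frac{\kappa\|w^*\|}{\sigma\sqrt n}.\tag{6}$$

The effective rank depends only on the norm, $\Sigma$ and $n$. To interpret it, let $\bar a$ be the average of the $n$ largest eigenvalues of $A_\kappa$. Then $\bar a^2\le n/R\le2\bar a$. The first inequality is Cauchy–Schwarz. The second holds because these $n$ eigenvalues are at most $1$ and the others are at most $\bar a$. Thus $R\gg n$ means that no fixed subspace of dimension $n$ carries a constant share of the degrees of freedom.

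## III. High dimensional analysis

### A. Notation and assumptions

The symbols $c$ and $C$ denote positive absolute constants. In particular, they do not depend on the norm, the covariance or the dimension.

**Assumption 1.** The variables $x_i\sim N(0,\Sigma)$ and $\xi_i\sim N(0,\sigma^2)$ are mutually independent, with $\Sigma\succ0$ and $\sigma>0$. Moreover $n\ge8$ and $p\ge2n$.

**Assumption 2.** Along the sequence of problems, $n\to\infty$ and $\beta\to0$. The norm, $p$, $\Sigma$, $\sigma$ and $w^*$ may all vary with $n$.

Assumption 2 is needed only in Prop. 3, and its condition on $\beta$ holds trivially for $w^*=0$. By Lemma 1,

$$\beta\le\frac{4\|w^*\|\,\mathbb E\|x_1\|_*}{\sigma\sqrt n},\tag{7}$$

and up to $n/4$ directions may be removed from $x_1$ before the dual norm is taken. For fixed $\sigma$, the condition $\beta\to0$ is therefore implied by the signal condition of [7].

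### B. High dimensional analysis for gradients of convex functions

**Proposition 1.** *Let $\Phi:\mathbb R^p\to\mathbb R$ be convex with a 1-Lipschitz gradient, and let $A=\mathbb E\nabla^2\Phi(g)\ne0$. Then*

$$\operatorname{tr}A^2\ \le\ \mathbb E\,|\nabla\Phi(g)-\mathbb E\nabla\Phi(g)|^2\ \le\ \frac{C\operatorname{tr}A}{\log\big(e\operatorname{tr}A/\operatorname{tr}A^2\big)}.\tag{8}$$

*Proof:* In the Appendix. □

The Poincaré inequality gives the upper bound $\operatorname{tr}A$. In our application this corresponds to the empty statement $\varrho\le1$, so consistency rests entirely on the logarithm in (8).

The left side of (8) is the variance of the linear part of $\nabla\Phi$. The proof shows that if this part is small, then so are all Hermite components of $\nabla\Phi$ of positive degree up to $c\log(\operatorname{tr}A/\operatorname{tr}A^2)$.

### C. High dimensional analysis for prediction

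**Proposition 2.** *Let Assumption 1 hold, and put $\Delta=\beta+\sqrt{(\log n)/n}$. With probability at least $1-1/n$, every solution of (1) satisfies*

$$\frac{n}{2R}-C\Delta\ \le\ \varrho\ \le\ \frac{C}{\log(eR/n)}+C\Delta.\tag{9}$$

*Proof:* In the Appendix. □

**Proposition 3.** *Under Assumptions 1 and 2, overfitting is benign if and only if $R/n\to\infty$.*

*Proof:* In the Appendix. □

Unlike the conditions in [7], the condition in Prop. 3 is necessary as well as sufficient. The gap between the two sides of (9) cannot be closed in terms of $R$. With isotropic features the Euclidean and $\ell_1$ norms both have $R=p$, and they attain the orders of the lower and upper bounds, respectively.

### D. High dimensional analysis for symmetric and for arbitrary norms

Because $R$ depends only on a mean Jacobian, it can often be bounded without computing the denoiser. Let $\mathcal S$ be a group of linear maps that preserve both $\|w\|$ and $w^T\Sigma w$.

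**Proposition 4.** *Suppose that all $\mathcal S$-invariant subspaces of dimension less than $d$ lie in one subspace of dimension $k$. Then*

$$\frac nR\le\frac kn+\frac nd.$$

*In particular, if $\mathcal S$ acts irreducibly then $R=p$, and under Assumption 1, with probability at least $1-1/n$,*

$$\varrho\le\frac{C}{\log(ep/n)}+C\Delta.\tag{10}$$

*Proof:* In the Appendix. □

The quantity $k/n+n/d$ has the same form as the Euclidean variance bound of [1]. The next proposition requires no symmetry.

**Proposition 5.** *Let Assumption 1 hold.*

*(a) For every norm on $\mathbb R^p$ there is a covariance $\Sigma\succ0$, depending on $n$, for which $R=p$. For this covariance (10) holds.*

*(b) Let $w^*=0$. For every $\Sigma$, with probability at least $1-2e^{-cn}$, every interpolator with at most $n$ nonzero coordinates has $\mathcal E\ge\sigma^2/(36\log(ep/n))$.*

*Proof:* In the Appendix. □

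Part (b) is a version of the lower bounds for sparse interpolators in [19], [20]. It applies to the $\ell_1$ norm, for which (1) always has an $n$-sparse solution.

To compare the two parts, take $w^*=0$ and $\log(p/n)\le\sqrt{n/\log n}$. Every norm then achieves $\varrho\le C/\log(p/n)$ with a suitable covariance, while the $\ell_1$ norm cannot improve on $c/\log(p/n)$ with any covariance. This comparison concerns the absorption of noise. The signals that it also covers are those with small $\beta$, and these depend on the norm.

## IV. Analytical comparisons

*a) Symmetric norms.* Let $\Sigma=I$, and let the norm be invariant under permutations and sign changes of the coordinates. Examples are the $\ell_q$, sorted $\ell_1$ and $k$-support norms. This group acts irreducibly, so (10) holds. The Euclidean norm has $\mathbb E\,\mathcal E=\sigma^2n/(p-n-1)$ at $w^*=0$, which matches the left side of (9). The $\ell_1$ norm matches the right side by Prop. 5(b). For a norm that is only permutation invariant, with equicorrelated features, Prop. 4 applies with $k=1$ and $d=p-1$.

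*b) Basis pursuit with correlated features.* For the $\ell_1$ norm and any $\Sigma$, the denoiser (3) is the Lasso fit with design $\Sigma^{1/2}$. Its Jacobian is the projection $P_S$ onto the span of the selected columns $S$ [21]. Hence $\kappa$ is determined by $\mathbb E\,\mathrm{card}(S)=n$, and

$$\operatorname{tr}A_\kappa^2=\mathbb E\operatorname{tr}(P_SP_{S'}),$$

where $S'$ is an independent copy of $S$. The trace on the right is the sum of the squared canonical correlations between the features in $S$ and those in $S'$. Under Assumptions 1 and 2, basis pursuit therefore overfits benignly exactly when the mean of this sum is $o(n)$.

For diagonal $\Sigma$ the criterion is fully explicit. Choose $\kappa$ so that the probabilities $\pi_j=\mathbb P(|x_{1j}|>\kappa)$ sum to $n$. The criterion is $\sum_j\pi_j^2=o(n)$.

*c) Matrices and tensors.* Let $\Sigma=I$ on the space of $m\times m$ matrices. Signed permutations of rows and columns act irreducibly, so (10) covers the max norm and every unitarily invariant norm. For the nuclear norm, $\mathbb E\|x_1\|_*\le2\sqrt m$. If $w^*$ has rank $r$ and $|w^*|=O(\sigma)$, then (7) and (10) give consistency throughout the range $rm\ll n\ll m^2$.

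The same argument applies to the nuclear norm of $m\times m\times m$ tensors, for which $\mathbb E\|x_1\|_*\le C\sqrt m$. Signals of nuclear norm $O(\sigma)$ are learned consistently whenever $m\ll n\ll m^3$. No formula for the tensor denoiser is needed.

## V. Conclusion

We characterized benign overfitting for every norm and every nonsingular Gaussian covariance, for signals that are small in the sense of Assumption 2. Fitting the noise is harmful exactly when a fixed subspace of dimension $n$ carries a constant share of the degrees of freedom. Otherwise the harm vanishes at least logarithmically in $R/n$, up to the additive terms in (9). We have not characterized the bias for larger signals. Extensions to non-Gaussian features will need further hypotheses, in view of the $\ell_1$ counterexample in [9].

## VI. Appendix

Section VI-A proves Lemma 1. Section VI-B develops an inequality for Hermite polynomials. Section VI-C proves the propositions.

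### A. Lemma 1 and the degrees of freedom

*Proof of Lemma 1:* We have $\mathrm{df}(\lambda)=\mathbb E\langle g,\eta_\lambda\rangle$ and $|\eta_\lambda|\le|g|$. Continuity and the two limits follow by dominated convergence.

Let $\lambda<\mu$. If $\eta_\mu(g)=0$, then $\langle g,\eta_\mu\rangle\le\langle g,\eta_\lambda\rangle$ by (4). The event $\eta_\mu(g)\ne0$ has positive probability, and on it $\eta_\lambda(g)\ne0$ as well. By (4), $u_\lambda=\eta_\lambda/|\eta_\lambda|$ maximizes $\langle g,u\rangle-\lambda f(u)$ over unit vectors, with maximum $|\eta_\lambda|$. The same holds for $u_\mu$, so $|\eta_\mu|<|\eta_\lambda|$. Adding the two optimality inequalities gives $f(u_\mu)\le f(u_\lambda)$, and then $0<\langle g,u_\mu\rangle\le\langle g,u_\lambda\rangle$. Thus $\langle g,\eta_\mu\rangle<\langle g,\eta_\lambda\rangle$, which proves strict monotonicity.

Next, apply (4) at $v=\eta_{2\lambda}$, once with $\lambda$ and once with $2\lambda$. Eliminating $f(v)$ gives

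$$\langle g,\eta_{2\lambda}\rangle\le2|\eta_\lambda||\eta_{2\lambda}|-|\eta_{2\lambda}|^2\le|\eta_\lambda|^2.$$

Take $\lambda=2\mathbb E\|\Sigma^{1/2}\Pi g\|_*$ and $Y=|\eta_\lambda(\Pi g)|$. By Markov's inequality $\mathbb P(Y=0)\ge1/2$, so $(\mathbb EY)^2\le\frac12\mathbb EY^2$. The Poincaré inequality gives $\operatorname{Var}Y\le1$, and hence $\mathbb EY^2\le2$. Since $|\eta_\lambda(g)|\le Y+|g-\Pi g|$,

$$\mathrm{df}(2\lambda)\le(\sqrt2+\sqrt n/2)^2\le n.$$

Therefore $\kappa\le2\lambda$. □

### B. Notation and preliminaries

For a matrix $G$, $\|G\|_q$ is the Schatten $q$-norm. For a random matrix, $\|G\|_{L_q}=(\mathbb E\|G\|_q^q)^{1/q}$. Recall that $0\preceq G\preceq G'$ implies $\|G\|_q\le\|G'\|_q$.

Let $V$ be a finite dimensional Euclidean space with its standard Gaussian measure. We write $\mathcal H_j(V)$ for the span of the Hermite polynomials of total degree $j$, and $Q_j$ for the orthogonal projection onto it, applied entrywise. Put $\Gamma(F)=\mathbb E\,\nabla F\nabla F^T$. We use the following standard facts [22].

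- **(H1)** $\nabla Q_j=Q_{j-1}\nabla$.
- **(H2)** There is a linear isometry $F\mapsto W$ from $\mathcal H_j(V)$ onto the symmetric tensors in $V^{\otimes j}$. Let $\overline W$ be $W$ written as a matrix with rows indexed by the first factor. Then $\mathbb E\,\nabla F\nabla F'^T=j\,\overline W\,\overline{W'}^T$. In particular, $\operatorname{tr}\Gamma(F)=j\,\mathbb EF^2$.
- **(H3)** If $F\in\mathcal H_j(V)$ and $a^2+b^2=1$, then $\mathbb E_{v'}F(av+bv')=a^jF(v)$.

For fixed matrices $S_a$ and independent standard Gaussians $z_a$,

$$\mathbb E\Big\|\sum_az_aS_a\Big\|_4^4\le\Big\|\sum_aS_aS_a^T\Big\|_2^2+2\Big\|\sum_aS_a^TS_a\Big\|_2^2.\tag{11}$$

Indeed, Wick's formula has three pairings. Two of them give the two squared norms on the right. The third is $\sum_{a,b}\operatorname{tr}[(S_aS_b^T)^2]$, which is at most $\sum_{a,b}\|S_aS_b^T\|_2^2=\|\sum_aS_a^TS_a\|_2^2$.

The next lemma is a special case of $K$-convexity [23]. We include a direct proof.

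**Lemma 2.** *For a matrix valued function $G$ of polynomial growth,*

$$\|Q_1G\|_{L_{4/3}}\le3^{1/4}\|G\|_{L_{4/3}},\qquad\|Q_jG\|_{L_{4/3}}\le4^j\|G\|_{L_{4/3}}\quad(j\ge0).$$

*Proof of Lemma 2:* Write $Q_1G=\sum_az_aS_a$. Bessel's inequality gives $\sum_aS_aS_a^T\preceq\mathbb EGG^T$ and $\sum_aS_a^TS_a\preceq\mathbb EG^TG$. By (11) and Jensen's inequality, $\|Q_1G\|_{L_4}^4\le3\|G\|_{L_4}^4$ for every $G\in L_4$. Since $Q_1$ is self-adjoint, the first bound follows by duality.

The case $j=0$ is Jensen's inequality. For $j\ge1$, take independent Gaussian vectors $z^1,\ldots,z^j$ and set $\iota G=G(j^{-1/2}\sum_iz^i)$. Let $Q$ apply $Q_1$ in each of the variables $z^i$. For $G_u(x)=e^{\langle u,x\rangle-|u|^2/2}$ we have $Q\iota G_u=j^{-j/2}\prod_i\langle u,z^i\rangle$. Hence

$$\mathbb E[(Q\iota G_u)(Q\iota G_{u'})]=j^{-j}\langle u,u'\rangle^j=\frac{j!}{j^j}\,\mathbb E[(Q_jG_u)G_{u'}].$$

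The $G_u$ span a dense subspace of $L_2$, so $Q_j=(j^j/j!)\,\iota^*Q\iota$. Here $\iota$ is an isometry and $\iota^*$ is a conditional expectation. The norm of $Q_j$ on $L_{4/3}$ is therefore at most $(3^{1/4}e)^j\le4^j$. □

In the following lemma, an operator on some factors of $V_0\otimes\cdots\otimes V_j$ acts as the identity on the other factors. The partial trace over $V_0$ is denoted by $\operatorname{tr}_0$.

**Lemma 3.** *For $1\le l\le j$, let $P_l$ be an orthogonal projection on $V_0\otimes V_l$, and let $Y_l=\operatorname{tr}_0P_l$. Then*

$$\sum_lP_l\preceq I+\sum_lY_l.$$

*Proof of Lemma 3:* We begin with a form of the inequality of [18]. If $G$ acts on $V_0\otimes V_l$ and $G'$ acts on $V_0\otimes V_m$, with $l\ne m$, then

$$\langle G^T\psi,G'^T\psi'\rangle\le\tfrac12\langle\psi,\operatorname{tr}_0(G'^TG')\psi\rangle+\tfrac12\langle\psi',\operatorname{tr}_0(G^TG)\psi'\rangle.\tag{12}$$

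To verify this, write operators and vectors in blocks indexed by an orthonormal basis of $V_0$. The blocks of $G$ and $G'$ act on different factors, so the left side equals

$$\sum_{a,b,c}\langle G_{ab}^T\psi_a,G_{cb}'^T\psi'_c\rangle=\sum_{a,b,c}\langle G'_{cb}\psi_a,G_{ab}\psi'_c\rangle.$$

Applying $\langle u,u'\rangle\le(|u|^2+|u'|^2)/2$ to each term gives (12).

The $Y_l$ are positive semidefinite and commute with each other. Put

$$\Lambda=I+\sum_lY_l,\qquad\Lambda_l=\Lambda-Y_l,\qquad\Lambda_{lm}=\Lambda-Y_l-Y_m.$$

Fix vectors $\psi_1,\ldots,\psi_j$ and $s\ge0$. Since $\Lambda_l$ commutes with $P_l$ and $Y_l$,

$$\langle P_l\psi_l,e^{-s\Lambda}P_l\psi_l\rangle\le\langle\psi_l,e^{-s\Lambda_l}\psi_l\rangle.$$

For $l\ne m$, apply (12) with $G=P_le^{-sY_l}$ and $G'=P_me^{-sY_m}$ to the vectors $e^{-s\Lambda_{lm}/2}\psi_l$ and $e^{-s\Lambda_{lm}/2}\psi_m$. Since $\operatorname{tr}_0(G^TG)=Y_le^{-2sY_l}\preceq Y_le^{-sY_l}$, and likewise for $G'$, we obtain

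$$\langle P_l\psi_l,e^{-s\Lambda}P_m\psi_m\rangle\le\tfrac12\langle\psi_l,Y_me^{-s\Lambda_l}\psi_l\rangle+\tfrac12\langle\psi_m,Y_le^{-s\Lambda_m}\psi_m\rangle.$$

Summing over all $l,m$ and integrating over $s$ gives

$$\Big|\Lambda^{-1/2}\sum_lP_l\psi_l\Big|^2\le\sum_l\int_0^\infty\langle\psi_l,\Lambda_le^{-s\Lambda_l}\psi_l\rangle\,ds=\sum_l|\psi_l|^2.$$

Thus $\Lambda^{-1/2}[P_1,\ldots,P_j]$ is a contraction. Multiplying it by its transpose proves the lemma. □

We next consider a Gaussian combination of Hermite polynomials of degree $j$. Its gradient covariance may be far more concentrated than the mean of that covariance. The lemma shows that discarding a fraction $3/(2j)$ of the expected trace removes the excess concentration.

**Lemma 4.** *Let $F_1,\ldots,F_m\in\mathcal H_j(V)$, let $z\sim N(0,I_m)$, and put*

$$F_z=\sum_az_aF_a,\qquad M=\sum_a\mathbb EF_a^2,\qquad\Gamma=\sum_a\Gamma(F_a).$$

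*There are orthogonal projections $P_z$ on $V$, measurable in $z$, such that*

$$\mathbb E_z\operatorname{tr}[(I-P_z)\Gamma(F_z)]\le\tfrac32M,\qquad\mathbb E_z\|P_z\Gamma(F_z)P_z\|_2^2\le14^4\|\Gamma\|_2^2.$$

*Proof of Lemma 4:* Let $W_a$ be the tensor of $F_a$ in (H2). Put $B_a=\sqrt j\,\overline{W_a}$, and stack the $B_a$ vertically into a matrix $B$. Then $\Gamma=\sum_aB_aB_a^T$ and $\Gamma(F_z)=B_zB_z^T$, where $B_z=\sum_az_aB_a$. We use the same conventions for other families of matrices.

Let $L$ be the positive part of $BB^T-I\otimes\Gamma$, and let $P$ project onto the range of $L$. The tensor $W=\sum_ae_a\otimes W_a$ has $|W|^2=M$ and is symmetric in its last $j$ factors. If $P_l$ is a copy of $P$ acting on factors $0$ and $l$, then

$$\langle W,P_lW\rangle=\tfrac1j\operatorname{tr}(PBB^T),\qquad\langle W,Y_lW\rangle=\tfrac1j\operatorname{tr}\big(P(I\otimes\Gamma)\big).$$

Lemma 3 therefore yields

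$$BB^T\preceq I\otimes\Gamma+L,\qquad\operatorname{tr}L\le M.\tag{13}$$

By (13), $B=[(I\otimes\Gamma)^{1/2},\,L^{1/2}]\,O$ for some contraction $O$. Hence $B=B'+B''$ with $B'B'^T\preceq I\otimes\Gamma$ and $\|B''\|_2^2\le M$.

Put $\Gamma''=\sum_aB_a''B_a''^T$. Let $\Pi$ be the spectral projection of $\Gamma-\Gamma''$ onto $[0,\infty)$, and set

$$S_a=\Pi B_a',\qquad T_a=B_a-S_a=\Pi B_a''+(I-\Pi)B_a.$$

By the choice of $\Pi$,

$$\mathbb E\|T_z\|_2^2=\operatorname{tr}(\Pi\Gamma'')+\operatorname{tr}\big((I-\Pi)\Gamma\big)\le\operatorname{tr}\Gamma''\le M.$$

With $\tilde\Gamma=\Pi\Gamma\Pi$, we also have

$$\sum_aS_aS_a^T\preceq2\tilde\Gamma+2\Pi\Gamma''\Pi\preceq4\tilde\Gamma,\qquad SS^T\preceq I\otimes\tilde\Gamma.$$

Consequently

$$\Big\|\sum_aS_a^TS_a\Big\|_2^2=\operatorname{tr}[(SS^T)^2]\le\operatorname{tr}\Big(\tilde\Gamma\sum_aS_aS_a^T\Big)\le4\|\Gamma\|_2^2,$$

and (11) gives $\mathbb E\|S_z\|_4^4\le24\|\Gamma\|_2^2$.

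Finally, let $P_z$ be the spectral projection of $25S_zS_z^T-T_zT_z^T$ onto $[0,\infty)$. Then $\|P_zT_z\|_4\le5\|S_z\|_4$ and $\|(I-P_z)S_z\|_2\le\frac15\|T_z\|_2$. Since $B_z=S_z+T_z$,

$$\|(I-P_z)B_z\|_2^2\le\tfrac{36}{25}\|T_z\|_2^2,\qquad\|P_zB_z\|_4^4\le6^4\|S_z\|_4^4.$$

Taking expectations proves both claims, because $36/25<3/2$ and $24\cdot6^4<14^4$. □

We now bound a Hermite polynomial in terms of its Hessian. The induction removes one degree at a time, giving priority to the directions just discarded. In this respect it is analogous to the construction of pendant pairs for symmetric submodular functions [24].

**Lemma 5.** *For $j\ge2$, $F\in\mathcal H_j(H)$, and any orthogonal projection $P$ on the Euclidean space $H$,*

$$2\,\mathbb EF^2-\operatorname{tr}[(I-P)\Gamma(F)]\le210^{\,j-2}\,\|\nabla^2F\|_{L_{4/3}}\,\|P\Gamma(F)P\|_2^{1/2}.\tag{14}$$

*Proof of Lemma 5:* For $j=2$, write $F(x)=\frac12(x^TBx-\operatorname{tr}B)$ with $B$ symmetric. Then $2\mathbb EF^2=\|B\|_2^2$, $\nabla^2F=B$ and $\Gamma(F)=B^2$. The left side of (14) equals $\|PB\|_2^2$. By Hölder's inequality this is at most $\|B\|_{4/3}\|PB\|_4$, which is the right side.

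Assume (14) in degree $j$, and let $F\in\mathcal H_{j+1}(H)$. Let $V$ and $U$ be the range and kernel of $P$. Decompose $F=\sum_rF^{(r)}$ according to the Hermite degree $r$ in the $U$ variables. The left side of (14) is

$$\sum_r(2-r)\,\mathbb E(F^{(r)})^2\le2\big[\mathbb E(F^{(0)})^2+\mathbb E(F^{(1)})^2\big].\tag{15}$$

Put $b=(j+1)^{-1/2}$ and $a=\sqrt{1-b^2}$. Take independent standard Gaussians $v,v'\in V$ and $u\in U$, and write $z=(v',u)$. Let $F_z(v)$ be the result of applying $Q_1$, in the variable $z$, to $F(av+bv'+u)$. By (H1) and (H3),

$$F_z(v)=a^j\big[b\langle v',\nabla F^{(0)}(v)\rangle+F^{(1)}(v,u)\big].$$

This is linear in $z$ and belongs to $\mathcal H_j(V)$ as a function of $v$, so Lemma 4 applies. By (H2),

$$M=\mathbb E_{z,v}F_z(v)^2=a^{2j}\big[\mathbb E(F^{(0)})^2+\mathbb E(F^{(1)})^2\big].$$

Since $a^{2j}\ge1/e$, the quantity (15) is at most $2eM$.

Differentiation in $v$ commutes with $Q_1$ in $z$. Bessel's inequality and Lemma 2, applied for each fixed $v$ and then integrated, give

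$$\mathbb E_z\Gamma(F_z)\preceq P\Gamma(F)P,\qquad\big(\mathbb E_{z,v}\|\nabla_v^2F_z\|_{4/3}^{4/3}\big)^{3/4}\le3^{1/4}\|\nabla^2F\|_{L_{4/3}}.$$

Apply the induction hypothesis to $F_z$ with the projection $P_z$ of Lemma 4. Average over $z$, and use Hölder's inequality with exponents $4/3$ and $4$. This gives

$$2M-\tfrac32M\le210^{\,j-2}\cdot3^{1/4}\|\nabla^2F\|_{L_{4/3}}\cdot14\,\|P\Gamma(F)P\|_2^{1/2}.$$

Because $4e\cdot3^{1/4}\cdot14<210$, inequality (14) follows in degree $j+1$. □

### C. Proofs of propositions

*Proof of Proposition 1:* The Hessian $J=\nabla^2\Phi$ exists almost everywhere, is the weak derivative of $\nabla\Phi$, and satisfies $0\preceq J\preceq I$. Put $\Phi_j=Q_j\Phi$, $\alpha=\operatorname{tr}A$ and $q=\operatorname{tr}A/\operatorname{tr}A^2\ge1$. By (H1) and (H2),

$$\mathbb E|\nabla\Phi-\mathbb E\nabla\Phi|^2=\sum_{j\ge2}j\,\mathbb E\Phi_j^2,\qquad\sum_{j\ge2}j(j-1)\,\mathbb E\Phi_j^2=\mathbb E\|J\|_2^2\le\alpha.\tag{16}$$

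Since $\nabla\Phi_2(g)=Ag$, the term $j=2$ of the first sum is $\operatorname{tr}A^2$. This proves the lower bound.

For $j\ge2$, Bessel's inequality and the Poincaré inequality for $\langle u,\nabla\Phi\rangle$ give

$$\Gamma(\Phi_j)\preceq\operatorname{Cov}(\nabla\Phi)\preceq\mathbb EJ^2\preceq A.$$

Also $\nabla^2\Phi_j=Q_{j-2}J$ and $\mathbb E\|J\|_{4/3}^{4/3}\le\alpha$. Lemma 5 with $P=I$, followed by Lemma 2, yields

$$2\,\mathbb E\Phi_j^2\le840^{\,j-2}\alpha^{3/4}(\operatorname{tr}A^2)^{1/4}=840^{\,j-2}\alpha\,q^{-1/4}.$$

Let $k=\max\{1,\lfloor\log q/(8\log2000)\rfloor\}$. If $k\ge2$, the degrees $2\le j\le k$ contribute at most $2000^k\alpha q^{-1/4}\le\alpha q^{-1/8}$ to the first sum in (16). If $k=1$ there are no such degrees. By the second sum in (16), the degrees $j>k$ contribute at most $\alpha/k$. The proof is complete since $q^{-1/8}+1/k\le C/\log(eq)$. □

*Proof of Proposition 2:* Put $\epsilon=3\sqrt{(\log n)/n}$. We may assume $\epsilon\le1/10$, since otherwise (9) is trivial for large $C$. Put $N=(1+4\epsilon)^2n<p$.

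*Step 1: two reference angles.* For $m\in\{n,N\}$, let $\kappa_m$ solve $\mathrm{df}(\kappa_m)=m$, and put

$$D_m=\mathbb E|\eta_{\kappa_m}|^2,\qquad t_m=\mathbb Ef(\eta_{\kappa_m}).$$

The equality in (4) gives $\kappa_mt_m=m-D_m>0$. Define $\theta_m\in(0,\pi/2)$ by $\sin^2\theta_m=D_m/m$. Since $\eta_{\kappa_n}$ is odd, it has mean zero, and Prop. 1 gives

$$\frac nR\le\sin^2\theta_n\le\frac{C}{\log(eR/n)}.\tag{17}$$

Inequality (4) at $v=\eta_{\kappa_m}$, followed by Cauchy–Schwarz, gives

$$m\le\lambda t_m+\sqrt{D_m}\,(\mathbb E|\eta_\lambda|^2)^{1/2}\qquad(\lambda\ge0).\tag{18}$$

With $b=\sqrt{D_nD_N}$, this implies $n-b\le\kappa_Nt_n$ and $N-b\le\kappa_nt_N$. If $n>b$, multiplying these gives $(n-b)^2\le(n-D_n)(N-D_N)$. In all cases, therefore,

$$n\le b+\sqrt{(n-D_n)(N-D_N)}=\sqrt{nN}\cos(\theta_n-\theta_N),$$

and so

$$\cos(\theta_n-\theta_N)\ge1-4\epsilon.\tag{19}$$

*Step 2: Gaussian comparison.* Put $v=\sqrt n\,\Sigma^{1/2}(w-w^*)/\sigma$ and $v^*=\sqrt n\,\Sigma^{1/2}w^*/\sigma$. Problem (1) becomes the minimization of $f(v^*+v)$ subject to $Zv=\sqrt n\,\zeta$, where $Z\in\mathbb R^{n\times p}$ and $\zeta\in\mathbb R^n$ have independent standard Gaussian entries. Define $\theta(v)\in[0,\pi/2)$ by $\tan\theta(v)=|v|/\sqrt n$. A minimizer $\hat v$ has $\varrho=\sin^2\theta(\hat v)$, and $\kappa_nf(v^*)=n\beta$.

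Let $g\in\mathbb R^p$ and $h\in\mathbb R^n$ be further independent standard Gaussians. For a nonempty compact set $\mathcal V$, put

$$\Psi=\min_{v\in\mathcal V}|Zv-\sqrt n\zeta|,\qquad\psi=\min_{v\in\mathcal V}\Big(\big|\,|v|h-\sqrt n\zeta\big|-\langle g,v\rangle\Big)_+.$$

We apply the Gaussian min–max theorem [10, Thm. 3] conditionally on $\zeta$, writing the Euclidean norm as a maximum over the unit ball. It states that $\mathbb P(\Psi<s)\le2\mathbb P(\psi\le s)$ for all $s$, and that $\mathbb P(\Psi>s)\le2\mathbb P(\psi\ge s)$ if $\mathcal V$ is convex. Letting $s\downarrow0$,

$$\mathbb P(\Psi=0)\le2\mathbb P(\psi=0),\qquad\text{and for convex }\mathcal V,\quad\mathbb P(\Psi>0)\le2\mathbb P(\psi>0).\tag{20}$$

Call $v$ *admissible* if $\langle g,v\rangle\ge\big|\,|v|h-\sqrt n\zeta\big|$. Then $\psi=0$ exactly when $\mathcal V$ contains an admissible point.

Put $\lambda_i=i\epsilon N/t_N$. Let $\mathcal G$ be the event on which the following hold:

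1. The singular values of $[h,\zeta]$ lie between $(1-\epsilon)\sqrt n$ and $(1+\epsilon)\sqrt n$.
2. $|\eta_{\kappa_N}(g)|\le\sqrt{D_N}+\epsilon\sqrt n$.
3. $|\eta_{\lambda_i}(g)|\ge(\mathbb E|\eta_{\lambda_i}|^2)^{1/2}-\epsilon\sqrt n$ for $1\le i\le\lceil1/\epsilon\rceil$.

The singular values differ from $\sqrt n$ by more than $\sqrt2+s$ with probability at most $2e^{-s^2/2}$ [25]. Each $|\eta_\lambda|$ is 1-Lipschitz, so it obeys Gaussian concentration and its mean is within $1$ of its root mean square. Taking $s=2\sqrt{\log n}$ gives

$$\mathbb P(\mathcal G^c)\le(3+\sqrt n)/n^2\le1/(4n).$$

*Step 3: an interpolator of small norm exists.* By convex duality,

$$\max\{\langle g,v\rangle:|v|\le\sqrt{D_N},\ f(v)\le t_N\}=\min_{\lambda\ge0}\big\{\lambda t_N+\sqrt{D_N}\,|\eta_\lambda(g)|\big\}.$$

On $\mathcal G$ the right side is at least $(1-2\epsilon)N$. For $\lambda\in[\lambda_{i-1},\lambda_i]$ this follows from $\lambda t_N\ge\lambda_it_N-\epsilon N$, the bound $|\eta_\lambda|\ge|\eta_{\lambda_i}|$, condition 3 and (18). Beyond the last grid point, $\lambda t_N\ge N$.

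Multiply a maximizer by $a=\sqrt{n/(N-D_N)}$. The resulting vector $v$ satisfies $n+|v|^2\le a^2N$. Hence

$$\langle g,v\rangle\ge(1-2\epsilon)\sqrt N\sqrt{n+|v|^2}\ge(1+\epsilon)\sqrt n\sqrt{n+|v|^2}.$$

By condition 1, $v$ is admissible. It also satisfies $f(v)\le\tau$, where $\tau=at_N$ and $\kappa_N\tau=\sqrt{nN}\cos\theta_N$.

Apply (20) to the convex set $\{f\le\tau\}$. With probability at least $1-1/(2n)$, this set contains a solution of $Zv=\sqrt n\zeta$. On that event the triangle inequality shows that every minimizer satisfies

$$f(\hat v)\le\tau+2f(v^*).\tag{21}$$

*Step 4: all such interpolators have nearly the same angle.* On $\mathcal G$, let $v$ be admissible with $f(v)\le\tau+2f(v^*)$. By (4), conditions 1 and 2, and $\kappa_N\le\kappa_n$,

$$(1-\epsilon)\sqrt n\sqrt{n+|v|^2}\le\sqrt{nN}\cos\theta_N+2n\beta+\big(\sqrt N\sin\theta_N+\epsilon\sqrt n\big)|v|.$$

Dividing by $\sqrt n\sqrt{n+|v|^2}$ gives $1-2\epsilon-2\beta\le(1+4\epsilon)\cos(\theta(v)-\theta_N)$. Thus, on $\mathcal G$, the compact set

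$$\{v:\ f(v)\le\tau+2f(v^*),\ \cos(\theta(v)-\theta_N)\le1-7\epsilon-2\beta\}$$

has no admissible point. By (20), with probability at least $1-1/(2n)$ it contains no solution of $Zv=\sqrt n\zeta$.

Combine this with (19), (21) and the bound $1-\cos u\ge u^2/3$ for $|u|\le\pi/2$. With probability at least $1-1/n$, every minimizer satisfies $(\theta(\hat v)-\theta_n)^2\le C\Delta$. Therefore

$$\tfrac12\sin^2\theta_n-C\Delta\le\varrho\le2\sin^2\theta_n+2C\Delta,$$

and (17) gives (9). □

*Proof of Proposition 3:* Under Assumption 2, $\Delta\to0$. If $R/n\to\infty$, then (9) gives $\varrho\to0$ in probability, and hence $\mathcal E/\sigma^2\to0$. Otherwise $R/n\le M$ along a subsequence, for some finite $M$. Along it, (9) gives $\mathcal E/\sigma^2\ge\varrho\ge1/(3M)$ with probability tending to one. □

*Proof of Proposition 4:* For $T\in\mathcal S$, the matrix $O=\Sigma^{1/2}T\Sigma^{-1/2}$ is orthogonal and preserves $f$. Hence $\eta_\kappa(Og)=O\eta_\kappa(g)$ and $OA_\kappa O^T=A_\kappa$. So $\Sigma^{-1/2}$ maps each eigenspace of $A_\kappa$ to an $\mathcal S$-invariant subspace.

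The eigenspaces of dimension less than $d$ have total dimension at most $k$, and their eigenvalues are at most $1$. Every other eigenvalue is at most $n/d$, because the trace is $n$. Thus $n^2/R=\operatorname{tr}A_\kappa^2\le k+n^2/d$. In the irreducible case take $k=0$ and $d=p$, and apply Prop. 2. □

*Proof of Proposition 5:* (a) We choose the covariance by a fixed point argument. Let $K_0$ be the unit ball of $\|\cdot\|_*$. It lies between centered Euclidean balls of radii $0<r_1\le r_2$. For symmetric $M\succ0$ put

$$\eta^M(g)=g-\mathrm{Proj}_{MK_0}(g),\qquad G(M)=\mathbb E\,\eta^M(g)g^T-\frac npI.$$

The matrix $G(M)$ is symmetric and continuous in $M$.

Suppose $Mu=su$ with $|u|=1$. Every $x\in MK_0$ has $|\langle u,x\rangle|\le sr_2$. Also $\pm sr_1u\in MK_0$, so $sr_1|\langle u,\eta^M\rangle|\le\langle g-\eta^M,\eta^M\rangle\le|g|^2$. These two observations give

$$1-sr_2-\frac np\ \le\ u^TG(M)u\ \le\ \frac{\mathbb E|g|^3}{sr_1}-\frac np.\tag{22}$$

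Choose $0<a<b$ so that the left side is positive at $s=a$ and the right side is negative at $s=b$.

Let $\mathcal C=\{M:aI\preceq M\preceq bI\}$. By Brouwer's theorem, the map $M\mapsto\mathrm{Proj}_{\mathcal C}(M+G(M))$ has a fixed point $M\in\mathcal C$. This $M$ maximizes $\operatorname{tr}(G(M)M')$ over $M'\in\mathcal C$. Consequently, an eigenvector $u$ of $G(M)$ with a positive eigenvalue satisfies $Mu=bu$, and one with a negative eigenvalue satisfies $Mu=au$. Both cases contradict (22), so $G(M)=0$.

For $\Sigma=M^{-2}$ we have $K=MK_0$. Therefore $\kappa=1$, $A_\kappa=(n/p)I$ and $R=p$.

(b) In the notation of Step 2, $g=Z^T\zeta/|\zeta|$ is standard Gaussian. Every interpolator satisfies $\langle g,v\rangle=\sqrt n|\zeta|$, which is at least $n/2$ with probability at least $1-e^{-cn}$.

If $w$ is $n$-sparse, then $v$ lies in one of $\binom pn\le(ep/n)^n$ fixed subspaces of dimension $n$. By Gaussian concentration and a union bound, with probability at least $1-e^{-n}$ the projection of $g$ onto each of them has length at most $3\sqrt{n\log(ep/n)}$. Hence $\mathcal E/\sigma^2=|v|^2/n\ge1/(36\log(ep/n))$. □
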